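# Best Approximation from Chebyshev Systems in the $l_p$-Metric, $0<p<1$, in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

We study the minimization of $\sum_{j=1}^m|(b-Ax)_j|^p$ for rational data and a fixed rational $p$, $0<p<1$, when the columns of $A$ form a weak Chebyshev system, as polynomials and splines do. For any number of unknowns, the global minimum can be found to within a factor $1+\epsilon$ in time $\exp O(\log m\,\log^2(m/\epsilon))$ times a polynomial in the length of the data. Even for weighted approximation by polynomials, the exact problem is NP-hard, and under the Exponential Time Hypothesis the exponent 2 of $\log(1/\epsilon)$ cannot be lowered.

## 1. Introduction

Let $A$ be an $m\times n$ matrix of rank $n<m$, let $b\in\mathbb R^m$, and let $0<p<1$. With

$$\|y\|_p=\sum_{j=1}^m|y_j|^p,\qquad y\in\mathbb R^m,$$

our subject is the nonconvex problem

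(P) Minimize $\|b-Ax\|_p$ over $x\in\mathbb R^n$.

Motzkin and Walsh [15] studied (P) for polynomials on a finite set of real points. Owens and Sreedharan [16] reduced it to a comparison of at most $\binom mn$ corner points. As this is rarely feasible, they also gave an exchange algorithm, which may stop at a local solution.

We show that the exponential search can be avoided, at the price of a factor $1+\epsilon$, for the classical systems of approximation theory. Suppose that $p$ is a fixed rational number, that the data are rational of total length $B$, and that no two $n\times n$ minors of $A$ have opposite signs. Then a corner whose error is within a factor $1+\epsilon$ of the global minimum can be found deterministically in time

$$B^{O(1)}\exp O\big(\log m\,\log^2(m/\epsilon)\big) \tag{1.1}$$

(Theorem 6.3). Nothing further is assumed about $n$, $b$, or the conditioning of $A$.

The square in (1.1) belongs to the problem. Under the Exponential Time Hypothesis, no smaller power of $\log(1/\epsilon)$ is possible, even for weighted polynomial approximation (Theorem 7.2). The sign condition cannot be replaced by the Haar condition unless NP has quasi-polynomial algorithms (Remark 7.3).

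We first replace (P) by a problem (P′) on a grid. An inequality for minors then shows that the equations can be divided recursively into groups, each of which is coupled to the rest, up to a small error, through few real parameters. Problem (P′) is solved by tabulating these parameters.

## 2. Basic Notions

Throughout, $p\in(0,1)$ is a fixed rational number, on which implied constants may depend, and $0<\epsilon\le\frac12$. Time is counted in bit operations, and $B$ denotes the length of the input. Writing $|y|$ for the Euclidean norm, we have

$$\|y+z\|_p\le\|y\|_p+\|z\|_p,\qquad |y|^p\le\|y\|_p\le m|y|^p. \tag{2.1}$$

As in [16], $K$ is the image of $A$, $E$ is the orthogonal projection onto $K^\perp$, $s=Eb$, and $\rho$ is the minimum in (P). The possible error vectors form the set $b+K=\{z\mid Ez=s\}$. We exclude the trivial case $s=0$. We call $x$ a *corner* if it satisfies $n$ linearly independent equations of the system $Ax=b$.

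Put $Q=I-E$. For $S\subset\{1,\dots,m\}$, let $\Pi_S$ be the projection which sets the coordinates outside $S$ to zero, and let

$$M_S=E\,\Pi_S\,Q.$$

An *interval* is a set $(c,d]=\{c+1,\dots,d\}$. We write $X<Y$ if every element of $X$ is less than every element of $Y$. The submatrix of $M$ with rows $X$ and columns $Y$ is $M[X,Y]$.

If $I$ is a set of $n$ indices, $\Delta(I)$ is the determinant of the corresponding rows of $A$, taken in increasing order. We call $A$ a *weak Chebyshev matrix* if, after possibly changing the sign of one column, all $\Delta(I)\ge0$. It is a *Chebyshev matrix* if all $\Delta(I)>0$. Examples arise by evaluating, at points $t_1<\dots<t_m$, the polynomials of degree less than $n$, real exponentials with given exponents, or splines with given knots; see [12]. Multiplying rows by positive numbers preserves both properties, so weighted problems are included.

Two classical facts will be used [12, 17]. First, every weak Chebyshev matrix is a limit of Chebyshev matrices. Indeed, all minors of $(a^{(i-j)^2})$ are positive for $0<a<1$, and one may multiply $A$ by this matrix and let $a\to0$.

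Second, place $1,\dots,m$ in order around a circle. If $J$ has $n-2$ elements and $i,j,k,l\notin J$ are distinct and in cyclic order, then the three-term Plücker relation reads

$$\Delta(Jik)\,\Delta(Jjl)=\Delta(Jij)\,\Delta(Jkl)+\Delta(Jil)\,\Delta(Jjk), \tag{2.2}$$

where $Jik$ stands for $J\cup\{i,k\}$.

## 3. Problem (P′)

Let $R\ge1$ and $1/\eta\ge2$ be integers, and let $\Gamma=\eta\mathbb Z\cap[-R,R]$. Let rational costs $c_j(t)$, $t\in\Gamma$, be given, and put $c(y)=\sum_jc_j(y_j)$. Call $y^*\in\Gamma^m$ *admissible* if $|Ey^*-s|\le m\eta$. Assuming that an admissible vector exists, we pose the problem

(P′) Find $y\in\Gamma^m$ such that $|Ey-s|\le12m^2\eta$ and $c(y)\le c(y^*)$ for every admissible $y^*$.

**THEOREM 3.1.** *Let $b$ be scaled so that $1\le|s|\le2$. Take*

$$R=(2m)^{\lceil1/p\rceil},\qquad \eta=\lceil14m^3/\epsilon\rceil^{-\lceil1/p\rceil},$$

*and let $c_j(t)$ be within $\eta$ of $|t|^p$. Then an admissible vector exists. If $y$ solves* (P′), *then $z=y-Ey+s$ lies in $b+K$ and $\|z\|_p\le(1+\epsilon)\rho$.*

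*Proof.* Since $s$ is the shortest vector of $b+K$, (2.1) gives $1\le\rho\le2m$. An optimal error vector $z^*$ therefore has $|z^*|\le R$. Round its coordinates toward zero to obtain $y^*\in\Gamma^m$. Then $y^*$ is admissible and $\|y^*\|_p\le\rho$, so $\|y\|_p\le\rho+2m\eta$. Clearly $Ez=s$, and by (2.1),

$$\|z\|_p\le\rho+2m\eta+m(12m^2\eta)^p\le\rho+14m^3\eta^p\le(1+\epsilon)\rho.$$

Q.E.D.

**LEMMA 3.2.** *Given a rational $z\in b+K$, one can find in polynomial time a corner $x$ with $\|b-Ax\|_p\le(1+\epsilon)\|z\|_p$.*

*Proof.* For $z_j\ne0$ choose a rational $a_j$ with $|z_j|^{p-1}\le a_j\le(1+\epsilon)|z_j|^{p-1}$. Consider those $x$ for which $z'=b-Ax$ satisfies $z'_j=0$ when $z_j=0$, and $z_jz'_j\ge0$ otherwise. They form a nonempty polyhedron, which contains no line because $A$ has rank $n$. On it $\sum a_j|z'_j|$ is linear and nonnegative. Linear programming yields a minimizing vertex, and a vertex is a corner. By Hölder's inequality,

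$$\|z'\|_p\le\Big(\sum_{z_j\ne0}|z_j|^{p-1}|z'_j|\Big)^p\|z\|_p^{1-p}\le(1+\epsilon)^p\|z\|_p .$$

Q.E.D.

## 4. Definitions and Lemmas

This section supplies the estimates needed to bound the singular values of the matrices $M_S$. The first lemma is a form of the classical Fischer–Koteljanskii inequality for totally positive matrices; see [17].

**LEMMA 4.1.** *Let $A$ be a Chebyshev matrix with all $\Delta(I)\le1$. Let $u_k,\dots,u_1,v_1,\dots,v_k$ be distinct indices in cyclic order, and let $F$ consist of $n-k$ further indices. For $T\subset\{1,\dots,k\}$ put*

$$d(T)=\Delta\big(F\cup\{u_t\mid t\notin T\}\cup\{v_t\mid t\in T\}\big).$$

*Then $d(T)\ge d(\varnothing)\,d(\{1,\dots,k\})$.*

*Proof.* For $i<j$ outside $T$, apply (2.2) to $u_j,u_i,v_i,v_j$ and discard the last term. This gives

$$d(T\cup\{i\})\,d(T\cup\{j\})\ge d(T)\,d(T\cup\{i,j\}).$$

Thus the factor by which $d$ changes when a given element is adjoined does not increase as $T$ grows. Adjoining the elements of $T^c$ one at a time, both to $T$ and to $\varnothing$, we obtain $d(\{1,\dots,k\})/d(T)\le d(T^c)/d(\varnothing)$. Finally, $d(T^c)\le1$. Q.E.D.

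**LEMMA 4.2.** *Let $A$ be a weak Chebyshev matrix with all $\Delta(I)\le1$, and let $k\ge2$. Let $X_1,\dots,X_4$ be sets of $k$ indices lying in four successive disjoint arcs of the circle, and let $F$ consist of $n-2k$ further indices. With $\Delta_{ij}=\Delta(F\cup X_i\cup X_j)$,*

$$\Delta_{12}\,\Delta_{23}\,\Delta_{14}\le2^{-k^2/32}. \tag{4.2.1}$$

*Proof.* By continuity we may assume that $A$ is a Chebyshev matrix. Write the left side of (4.2.1) as $2^{-\gamma}$. List each $X_i$ in cyclic order along its arc, and let $X_i(a)$ consist of its first $a$ elements. For integers $0\le\alpha_i\le k$ with sum $2k$, put

$$D(\alpha)=\Delta\big(F\cup X_1(\alpha_1)\cup\dots\cup X_4(\alpha_4)\big).$$

We first show that

$$2^{-\gamma}\le D(\alpha)\le1\qquad\text{if }\alpha_3+\alpha_4\le k. \tag{4.2.2}$$

Apply Lemma 4.1 with $2k$ in place of $k$. Let $u_{2k},\dots,u_1$ run through $X_4$ and then $X_1$, and let $v_1,\dots,v_{2k}$ run through $X_2$ and then $X_3$. The choice $T=(0,\alpha_2]\cup(k,k+\alpha_3]$ gives

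$$D(\alpha')\ge\Delta_{14}\Delta_{23},\qquad \alpha'=(k-\alpha_2,\ \alpha_2,\ \alpha_3,\ k-\alpha_3).$$

Apply the lemma again, with $F\cup X_1(k-\alpha_2)\cup X_2(\alpha_2)$ in place of $F$. Let $u_k,\dots,u_1$ run through the remaining elements of $X_1$ and $X_2$. Let $v_1,\dots,v_k$ run through $X_3(\alpha_3)$ and $X_4(k-\alpha_3)$. Then $d(\varnothing)=\Delta_{12}$ and $d(\{1,\dots,k\})=D(\alpha')$.

Take $T=(0,\alpha_3+\alpha_4]$. Since $\alpha_3+\alpha_4=(k-\alpha_2)+(k-\alpha_1)\le k$, this choice removes the last $k-\alpha_2$ elements of $X_2$ and the last $k-\alpha_1$ elements of $X_1$. It inserts $X_3(\alpha_3)\cup X_4(\alpha_4)$. Hence $D(\alpha)=d(T)\ge\Delta_{12}D(\alpha')$, which proves (4.2.2).

Now define a linear functional $f$ on the span of the monomials $t^\alpha=t_1^{\alpha_1}\cdots t_4^{\alpha_4}$ by $f(t^\alpha)=\log_2D(\alpha)$. Let $0\le\beta_i\le k-1$ have sum $2k-2$, and let $e_1,\dots,e_4$ be the unit vectors. Relation (2.2), applied to the $(\beta_i+1)$st elements of the sets $X_i$, gives

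$$\begin{aligned}D(\beta+e_1+e_3)D(\beta+e_2+e_4)={}&D(\beta+e_1+e_2)D(\beta+e_3+e_4)\\&+D(\beta+e_1+e_4)D(\beta+e_2+e_3).\end{aligned} \tag{4.2.3}$$

The right side is at least twice the geometric mean of its two terms. Taking logarithms, we find $f(t^\beta\Theta)\ge2$, where

$$\begin{aligned}\Theta&=2t_1t_3+2t_2t_4-t_1t_2-t_3t_4-t_1t_4-t_2t_3\\&=(t_1-t_4)(t_3-t_2)+(t_1-t_2)(t_3-t_4).\end{aligned}$$

We add these inequalities with weights chosen so that most terms cancel. Let $l=\lfloor(k+1)/3\rfloor$, so that $l\ge k/4$. Put

$$h_{ij}=\frac{t_i^l-t_j^l}{t_i-t_j},\qquad H=(t_1t_2)^{k-2l+1}h_{14}h_{32}h_{12}h_{34}.$$

The polynomial $H$ is a sum of $l^4$ monomials of degree $2k-2$, each of degree at most $k-1$ in every variable. Hence $f(H\Theta)\ge2l^4$. On the other hand,

$$H\Theta=(t_1t_2)^{k-2l+1}\big[(t_1^l-t_4^l)(t_3^l-t_2^l)h_{12}h_{34}+(t_1^l-t_2^l)(t_3^l-t_4^l)h_{14}h_{32}\big].$$

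This is a sum of $4l^2$ monomials minus a sum of $4l^2$ monomials, and in all of them $\alpha_3+\alpha_4\le3l-1\le k$. By (4.2.2), $f(H\Theta)\le4l^2\gamma$. Therefore $\gamma\ge l^2/2\ge k^2/32$. Q.E.D.

Equation (4.2.3) is the octahedron recurrence. Growth of order $2^{ck^2}$ in its solutions is familiar from the enumeration of domino tilings; see Speyer [19].

**DEFINITION 4.3.** Fix $0<\delta<1$. For a matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let

$$\nu(M)=\sum_i\min(1,\sigma_i/\delta).$$

At most $\nu(M)$ singular values are $\ge\delta$. The function $\nu$ is at most the rank, is additive on direct sums, and does not increase under multiplication by orthogonal projections.

By Mirsky's theorem [14], the distance in the trace norm $\|\cdot\|_*$ from $M$ to the matrices of rank at most $j$ is $\sum_{i>j}\sigma_i$. It follows that

$$\nu(M)=\min_{M'}\big(\operatorname{rank}M'+\|M-M'\|_*/\delta\big),$$

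and hence $\nu(M_1+M_2)\le\nu(M_1)+\nu(M_2)$.

For the rest of this section $A$ is a weak Chebyshev matrix. Choose $I_0$ maximizing $\Delta$, and change the basis of $K$ so that the rows $I_0$ of $A$ form the identity matrix. Then $\Delta(I_0)=1$ and $0\le\Delta(I)\le1$ for all $I$. The set $I_0$ enters only the proofs and is never computed.

**DEFINITION 4.4.** Let $L$ be the $m\times m$ matrix such that $Ly$ is the element of $K$ which agrees with $y$ on $I_0$. For disjoint sets $X,Y$ and integers $0\le x\le m$, let

$$w(X,Y)=\nu\big((L+L^T)[X,Y]\big),\qquad h(x)=w\big((0,x],(x,m]\big).$$

The columns $I_0$ of $L$ form the matrix $A$, and its other columns vanish. An off-diagonal entry $L_{ij}$ can thus be nonzero only if $i\notin I_0$ and $j\in I_0$. Consequently

$$w(X,Y)=\nu\big(L[X\setminus I_0,Y\cap I_0]\big)+\nu\big(L[Y\setminus I_0,X\cap I_0]\big). \tag{4.4.1}$$

The function $w$ is symmetric. It is nondecreasing and subadditive in each argument, and $w(\{j\},Y)\le1$. In particular, $h(x)$ and $h(x+1)$ both exceed $w((0,x],(x+1,m])$ by an amount between 0 and 1. Thus

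$$|h(x+1)-h(x)|\le1,\qquad h(0)=h(m)=0. \tag{4.4.2}$$

From now on we write

$$r=2\lceil64\log_2(m^2/\delta)\rceil .$$

**LEMMA 4.5.** *If $Y_1,Y_2,Y_3,Y_4$ are disjoint intervals listed from left to right, then $w(Y_1,Y_3)\le r$ or $w(Y_2,Y_4)\le r$.*

*Proof.* Let $k=r/2$. Suppose that all $k\times k$ minors of a submatrix $M$ of $L$ have modulus at most $2^{-k^2/64}$. There are at most $m^{2k}$ of them, and by the Cauchy–Binet formula the sum of their squares is at least $(\sigma_1\cdots\sigma_k)^2$. Hence $\sigma_k\le m2^{-k/64}\le\delta/m$, and $\nu(M)\le k$. The last bound is also true if $M$ has fewer than $k$ rows or columns.

Assume that the lemma fails. By (4.4.1), each of the two pairs then supplies a $k\times k$ minor of $L$ of modulus greater than $2^{-k^2/64}$. The rows and columns of these minors form four sets $X_i\subset Y_i$. One of $X_1,X_3$ is contained in $I_0$ and the other is disjoint from $I_0$. The same is true of $X_2,X_4$.

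After a cyclic renumbering, we may assume $X_1,X_2\subset I_0$. Take $F=I_0\setminus(X_1\cup X_2)$. Then $\Delta_{12}=1$, and the moduli of the two minors are $\Delta_{23}$ and $\Delta_{14}$. This contradicts (4.2.1). Q.E.D.

**LEMMA 4.6.** *Let $0\le c<d\le m$, $X=(0,c]$, $S=(c,d]$, and $Y=(d,m]$. Then*

(i) *$w(X,S)+w(X,Y)\le h(c)+4r+2$ and $w(S,Y)+w(X,Y)\le h(d)+4r+2$;*

(ii) *$h(x)\le w(X,Y)+r\lceil\log_2m\rceil+1$ for some $x$ with $c\le x\le d$.*

*Proof.* (i) Let $t\le c$ be the largest integer with $w((0,t],S)\le r$, and put $X'=(0,t]$, $X''=(t,c]$. If $t<c$, then $w((0,t+1],S)>r$, and Lemma 4.5 gives $w((t+1,c],Y)\le r$. In every case, therefore,

$$w(X',S)+w(X'',Y)\le2r+1.$$

Replace these two blocks of $(L+L^T)[X,S\cup Y]$ by zeros. What remains is the direct sum of the other two blocks, so

$$w(X',Y)+w(X'',S)\le h(c)+2r+1.$$

Adding the two inequalities and using subadditivity proves the first assertion. The second follows by exchanging left and right.

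(ii) We enlarge $X$ and $Y$ until they meet. While the gap between them has more than one element, divide it into intervals $S'<S''$ whose sizes differ by at most one. Apply Lemma 4.5 to $X,S',S'',Y$. If $w(X,S'')\le r$, adjoin $S''$ to $Y$. Otherwise $w(S',Y)\le r$, and we adjoin $S'$ to $X$.

Each step increases $w(X,Y)$ by at most $r$. After at most $\lceil\log_2m\rceil$ steps a single element remains, and adjoining it costs at most 1. Q.E.D.

## 5. The Decomposition Theorem

By an *interval tree* we mean a family of intervals obtained from $(0,m]$ by splitting each interval into two nonempty subintervals until only singletons remain.

**THEOREM 5.1.** *Let $A$ be a weak Chebyshev matrix and $0<\delta<1$. There is an interval tree such that, for each of its intervals $S$, at most*

$$q=2r(\lceil\log_2m\rceil+4)+8=O\big(\log m\,\log(m/\delta)\big) \tag{5.1.1}$$

*singular values of $M_S$ are $\ge\delta$.*

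*Proof.* Split each interval $(c,d]$ at a point where $h$ is least among the integers strictly between $c$ and $d$. Every interval $(c,d]$ of the resulting tree satisfies

$$h(x)\ge\max\{h(c),h(d)\}\qquad\text{for }c<x<d.$$

Indeed, this holds for $(0,m]$, and the choice of the splitting point passes it to both parts. By (4.4.2), $h(c)\ge h(c+1)-1\ge h(d)-1$, and similarly $h(d)\ge h(c)-1$. Hence

$$\max\{h(c),h(d)\}\le h(x)+1\qquad\text{for }c\le x\le d.$$

Take $x$ from Lemma 4.6(ii) and substitute in Lemma 4.6(i). The term $w(X,Y)$ cancels, and both $w(X,S)$ and $w(S,Y)$ are seen to be at most $r\lceil\log_2m\rceil+4r+4$. Thus $w(S,S^c)\le q$.

Since $LQ=Q$ and $EL=0$,

$$M_S=E(\Pi_SL-L\Pi_S)Q=E(\Pi_SL\Pi_{S^c}-\Pi_{S^c}L\Pi_S)Q.$$

By (4.4.1), the value of $\nu$ on the middle factor is $w(S,S^c)$. Therefore $\nu(M_S)\le q$. Q.E.D.

Bounds of the form (5.1.1) are known for particular matrices. Beckermann and Townsend [2] obtain them for real Vandermonde and positive definite Hankel matrices from displacement equations. Karnik, Romberg, and Davenport [13] obtain them for band-limited sequences. A general Chebyshev matrix comes with no displacement equation, and the proof above uses only the signs of its minors. The passage from the four-interval property of Lemma 4.5 to a tree, with the loss of a factor $\log m$, is modeled on Gromov's approximation of hyperbolic spaces by trees [6].

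## 6. Solution of Problems (P′) and (P)

The coordinates of $y$ in $S$ affect the condition $Ey=s$ only through the vector

$$E\Pi_Sy=E\Pi_Ss+M_Sy+E\Pi_S(Ey-s). \tag{6.1}$$

For admissible $y$ the last term is small. If $S$ belongs to the tree of Theorem 5.1, the middle term lies near a subspace of dimension at most $q$. The possible values of (6.1) can therefore be tabulated. Since the tree is not known, the algorithm tries every interval.

**ALGORITHM 6.1.** (1) Set $\delta=\eta/(4mR)$, define $q$ by (5.1.1), and set $N=(1+4mR/\eta)^q$.

(2) For each nonempty interval $S$, begin with $U_0=\{0\}$. For $j=1,\dots,m$, select greedily a maximal subset $U_j$ of

$$\{u+tM_Se_j\mid u\in U_{j-1},\ t\in\Gamma\}$$

whose points have mutual distances greater than $\eta$. If some $U_j$ has more than $N$ points, discard $S$ at once. Otherwise retain $S$ and set $W_S=E\Pi_Ss+U_m$.

(3) For each retained singleton $S=\{j\}$ and each $u\in W_S$, consider the $t\in\Gamma$ with $|u-tEe_j|\le6m\eta$. If there are any, store one of least cost as $y(S,u)$.

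(4) Treat the other retained intervals $S$ in order of increasing length. For $u\in W_S$, consider all splittings of $S$ into retained intervals $S'<S''$, and all stored vectors $y(S',u')$, $y(S'',u'')$ with

$$|u-u'-u''|\le6m\eta.$$

If there are any, store a concatenation of least cost as $y(S,u)\in\Gamma^S$.

(5) For $S=(0,m]$ we have $M_S=0$ and $W_S=\{s\}$. Return $y(S,s)$.

**THEOREM 6.2.** *If $A$ is a weak Chebyshev matrix and the data are rational, Algorithm* 6.1 *solves* (P′) *in time $B^{O(1)}\exp O(\log m\,\log^2(mR/\eta))$.*

*Proof.* We first show that every interval $S$ of the tree in Theorem 5.1 is retained. Each point of $U_j$ has the form $M_Sy$ with $y\in\Gamma^m$, and $|y|\le mR$. Project $U_j$ orthogonally onto the span of the left singular vectors of $M_S$ whose singular values are $\ge\delta$. No point moves by more than $\delta mR=\eta/4$. The images thus have mutual distances greater than $\eta/2$, and they lie in a ball of radius $mR$ and dimension at most $q$. Comparing volumes shows that there are at most $N$ of them.

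Next, by maximality of the sets $U_j$ and induction on $j$, each $M_Sy$ with $y\in\Gamma^m$ is within $m\eta$ of $U_m$. Let $y^*$ be admissible. By (6.1), for every interval $S$ of the tree there is a point $u_S\in W_S$ with

$$|u_S-E\Pi_Sy^*|\le2m\eta.$$

At a singleton, $t=y_j^*$ passes the test in step 3 for $u=u_S$. If $S$ splits into $S'$ and $S''$, then $\Pi_S=\Pi_{S'}+\Pi_{S''}$, so $u_S,u_{S'},u_{S''}$ pass the test in step 4. By induction, $y(S,u_S)$ is defined and costs at most $\sum_{j\in S}c_j(y^*_j)$. The algorithm therefore returns a vector $y$ with $c(y)\le c(y^*)$.

Extend the stored vectors by zeros. Another induction gives

$$|Ey(S,u)-u|\le(2\operatorname{card}S-1)\,6m\eta$$

for all of them. Hence $|Ey-s|\le12m^2\eta$.

Finally, the number of operations is polynomial in $m$, $N$, and $R/\eta$. Every point of $W_S$ has the form $E\Pi_Ss+M_Sy$ with $y\in\Gamma^m$, so its coordinates are rational numbers of polynomial length. Distances are compared through their squares. Since $\log N=O(\log m\,\log^2(mR/\eta))$, the time bound follows. Q.E.D.

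We can now prove the main result.

**THEOREM 6.3.** *Fix a rational $p\in(0,1)$. Given a rational weak Chebyshev matrix $A$, a rational vector $b$, and a rational $\epsilon\in(0,\frac12]$, one can find deterministically a corner $x$ with*

$$\|b-Ax\|_p\le(1+\epsilon)\min_{x'\in\mathbb R^n}\|b-Ax'\|_p$$

*in time $B^{O(1)}\exp O(\log m\,\log^2(m/\epsilon))$.*

*Proof.* Scale $b$ by a power of 2 so that $1\le|s|\le2$. Apply Theorem 3.1, Theorem 6.2, and Lemma 3.2 with $\epsilon/3$ in place of $\epsilon$. We have $\log(mR/\eta)=O(\log(m/\epsilon))$ and $(1+\epsilon/3)^2\le1+\epsilon$. Q.E.D.

In particular, the corner found is exactly optimal whenever all nonoptimal corners have error greater than $(1+\epsilon)\rho$.

For comparison, the enumeration in [16] is exponential in $m$ when $n$ is near $m/2$. Solving the $l_1$ problem instead guarantees the factor $m^{1-p}$, by Hölder's inequality. Jubran, Cohn, and Feldman [10] give approximation algorithms for a constrained variant in fixed dimension. We know of no earlier subexponential method that guarantees even a constant factor for polynomials of unrestricted degree on arbitrary weighted point sets.

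The design of Algorithm 6.1 has two precedents. Cunningham and Geelen [3] use dynamic programming over a tree of cuts of small exact rank in integer programming. The thinning of tables goes back to approximation schemes for the knapsack problem [8].

Since the costs in (P′) are arbitrary, the same algorithm handles fitting with outliers.

**COROLLARY 6.4.** *Let $A,b,\epsilon$ be as in Theorem* 6.3, *let $R\ge1$ be an integer, and let $\beta\ge0$ be rational. In time $B^{O(1)}\exp O(\log m\,\log^2(mR/\epsilon))$ one can find $z\in b+K$ such that*

$$\operatorname{card}\{j\mid|z_j|>\beta+\epsilon\}\le\operatorname{card}\{j\mid|z^*_j|>\beta\}$$

*for every $z^*\in b+K$ with $\max_j|z_j^*|\le R$.*

*Proof.* Take $1/\eta=\lceil12m^2/\epsilon\rceil$. Let $c_j(t)$ be 1 for $|t|>\beta$ and 0 otherwise. Rounding $z^*$ toward zero gives an admissible vector of no greater cost. If $y$ is the output of Algorithm 6.1, then $z=y-Ey+s$ is within $\epsilon$ of $y$ and has the required property. If there is no output, no such $z^*$ exists, and we take $z=b$. Q.E.D.

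The polynomial-time fitting algorithms of [7, 11] assume that the outliers occur at random positions. Corollary 6.4 is slower and needs the bound $R$, but the number and positions of the outliers are arbitrary.

## 7. The Polynomial Case

We turn to lower bounds. They hold already for the problem of Motzkin and Walsh [15], which we write as follows.

(MW) Given $n$ and rational numbers $t_1<\dots<t_m$, $a_j>0$, and $f_j$, minimize $\sum_j|a_j(P(t_j)-f_j)|^p$ over the polynomials $P$ of degree less than $n$.

The matrix of (MW) is a Chebyshev matrix, so Theorem 6.3 applies to it.

We use the Exponential Time Hypothesis in the form given by the sparsification lemma [9]: satisfiability of 3-CNF formulas having $\sigma$ variables and clauses in all cannot be decided in time $2^{o(\sigma)}$.

Ge, Jiang, and Ye [4] proved that $l_p$ minimization with general matrices is strongly NP-hard, using concavity to force variables to take one of two values. The next lemma is a quantitative form of that device. Offering two values at one node is also a known way to prove hardness of polynomial reconstruction [5]. The additional task here is to make a polynomial carry $k^2$ binary choices while requiring only $O(k\log k)$ bits of relative accuracy.

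**LEMMA 7.1.** *Let $\kappa=2-2^p$ and $c>0$, and let $d$ be the distance from a real number $\xi$ to $\{0,c\}$. Then*

$$\kappa d^p\le|\xi|^p+|\xi-c|^p-c^p\le2d^p.$$

*Proof.* The upper bound follows from subadditivity. If $\xi\notin[0,c]$, the middle expression is at least $d^p$. Otherwise $c\ge2d$, and concavity gives $c^p-(c-d)^p\le(2d)^p-d^p$. Q.E.D.

**THEOREM 7.2.** *Fix a rational $p\in(0,1)$.*

(i) *Finding an optimal polynomial in* (MW) *is NP-hard.*

(ii) *Assume the Exponential Time Hypothesis. There are no constants $c,\gamma>0$ for which* (MW) *can be solved to within a factor $1+\epsilon$ in time*

$$B^{O(1)}\exp O\big((\log m)^c\,(\log(1/\epsilon))^{2-\gamma}\big).$$

*In particular, time polynomial in $B$ and $1/\epsilon$ is impossible.*

*Proof.* Let a 3-CNF formula of size $\sigma$ be given. Represent its literals by $x_i$ or $1-x_i$, with $x_i\in\{0,1\}$. Replace each clause by the equation stating that the sum of its three literals is $1+x'+x''$, where $x',x''$ are new binary variables. After padding, there are $k^2$ variables and $k^2$ equations, with $k=O(\sqrt\sigma)$. We may take $k$ larger than any prescribed constant depending on $p$.

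For binary $x$, the two sides of each equation differ by at most 3. We can therefore combine the equations in groups of $k$, with multipliers $1,4,\dots,4^{k-1}$, without changing the binary solutions. The formula is thus satisfiable if and only if

$$Zx=d,\qquad x\in\{0,1\}^{k^2}, \tag{7.2.1}$$

has a solution. Here $Z$ is a $k\times k^2$ integer matrix with $|Z_{ij}|\le4^k$, and $d\in\mathbb Z^k$.

*The nodes.* Let $G=k^{-4}\mathbb Z\cap[-1,1]$, and choose $\tau_0,\dots,\tau_k\in G$ within $k^{-4}$ of the respective zeros of the Chebyshev polynomial $T_{k+1}$. Write $\|g\|_\infty$ for the maximum of $|g|$ on $[-1,1]$. We use three standard facts [18]. The Lebesgue constant of these zeros is at most $1+(2/\pi)\log(k+1)\le k$. If $\deg g\le k$, then $\|g'\|_\infty\le k^2\|g\|_\infty$, and $|g(\tau)|\le(2|\tau|)^k\|g\|_\infty$ for real $|\tau|\ge1$.

The first two facts give $\|g\|_\infty\le k(\max_l|g(\tau_l)|+k^{-2}\|g\|_\infty)$, whence

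$$\|g\|_\infty\le2k\max_l|g(\tau_l)|,\qquad\deg g\le k. \tag{7.2.2}$$

So the $\tau_l$ are distinct, and their Lagrange fundamental polynomials $\varphi_l$ satisfy $\|\varphi_l\|_\infty\le2k$.

Put $\theta=k^{-\lceil12/p\rceil}$. The variable $x_j$ will be represented by the cluster of nodes $j+\theta\tau$, $\tau\in G$. The $i$th equation of (7.2.1) will be represented by the node $-i$. Let

$$\omega_j(t)=\prod_{l=0}^k(t-j-\theta\tau_l),\qquad\omega=\prod_{j=1}^{k^2}\omega_j,\qquad n=k^2(k+1).$$

The partial fraction expansion $P/\omega=\sum_jg_j/\omega_j$ is a bijection between the polynomials $P$ of degree less than $n$ and the families $(g_j)$ with $\deg g_j\le k$. Put $\xi_{jl}=g_j(j+\theta\tau_l)$ and

$$\lambda_{j,\tau}=\frac{P(j+\theta\tau)}{\prod_{i\ne j}\omega_i(j+\theta\tau)}.$$

Expand each $g_i/\omega_i$ into simple fractions. Since the $\omega_i$ are translates of one another, we obtain

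$$\lambda_{j,\tau}=g_j(j+\theta\tau)+\sum_{i\ne j}\sum_{l=0}^k\xi_{il}\,\frac{\theta(\tau-\tau_l)\varphi_l(\tau)}{j-i+\theta(\tau-\tau_l)}.$$

The denominators have modulus at least $\frac12$. Consequently

$$\lambda_{j,\tau_l}=\xi_{jl},\qquad|\lambda_{j,\tau}-g_j(j+\theta\tau)|\le16k^4\theta\max_{i,l}|\xi_{il}|\quad(\tau\in G). \tag{7.2.3}$$

*The data.* Let $u_j$ be the polynomial of degree less than $k$ with $u_j(-i)=Z_{ij}\,\omega_j(-i)$ for $i=1,\dots,k$. Lagrange's formula gives $|u_j|\le k4^k(2k^2)^{2k}$ on $[0,k^2+1]$. Put

$$C=20k4^k(2k^2)^{2k},\qquad v_j(t)=\prod_{i=1}^k\frac{t+i}{j+i}+\frac{u_j(t)}C .$$

Then $\deg v_j\le k$, and

$$0.9\le v_j(j+\theta\tau)\le1.1\quad(|\tau|\le1),\qquad Cv_j(-i)/\omega_j(-i)=Z_{ij}. \tag{7.2.4}$$

Let

$$\mu_i=C\,\frac{P(-i)}{\omega(-i)}=\sum_jC\,\frac{g_j(-i)}{\omega_j(-i)},\qquad W=8k^3C(4k^2/\theta)^k.$$

Set $W_\tau=W$ if $\tau$ is one of the $\tau_l$, and $W_\tau=10$ otherwise. Our objective function is

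$$\Phi(P)=\sum_{j=1}^{k^2}\sum_{\tau\in G}W_\tau^p\big(|\lambda_{j,\tau}|^p+|\lambda_{j,\tau}-v_j(j+\theta\tau)|^p\big)+\sum_{i=1}^k10^p|\mu_i-d_i|^p.$$

Each $\lambda_{j,\tau}$ and each $\mu_i$ is a nonzero rational multiple of a value of $P$. Thus $\Phi$ has the form required in (MW), with $m=O(k^6)$, except that each cluster node occurs twice. Put

$$\Phi_0=\sum_{j,\tau}W_\tau^p\,v_j(j+\theta\tau)^p.$$

*A solution gives a small value.* If $x$ solves (7.2.1), take $g_j=x_jv_j$. By (7.2.4), $\mu_i=d_i$ and $|\xi_{jl}|\le2$. The terms with $\tau=\tau_l$ contribute exactly their share of $\Phi_0$. There are at most $3k^6$ other pairs $(j,\tau)$, so (7.2.3) and Lemma 7.1 give

$$\Phi(P)\le\Phi_0+6k^6(320k^4\theta)^p\le\Phi_0+1920k^{-2}\le\Phi_0+\kappa/2. \tag{7.2.5}$$

*A small value gives a solution.* Suppose $\Phi(P)\le\Phi_0+\kappa$. By Lemma 7.1, each $\lambda_{j,\tau}$ is within $1/W_\tau$ of 0 or of $v_j(j+\theta\tau)$, and $|\mu_i-d_i|\le0.1$. In particular $|\xi_{jl}|\le2$, so the error in (7.2.3) is at most $0.1$. Hence, for every $\tau\in G$,

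$$g_j(j+\theta\tau)\le0.2\qquad\text{or}\qquad g_j(j+\theta\tau)\ge0.7.$$

By (7.2.2), the derivative of $g_j(j+\theta\tau)$ with respect to $\tau$ has modulus at most $4k^3$ on $[-1,1]$. The values at neighboring points of $G$ therefore differ by at most $4/k<0.5$. For each $j$, then, the same alternative holds on all of $G$. Set $x_j=0$ in the first case and $x_j=1$ in the second.

Now $|g_j-x_jv_j|\le1/W$ at the points $j+\theta\tau_l$. The node $-i$ corresponds to a value of $\tau$ with $1\le|\tau|\le2k^2/\theta$. By (7.2.2) and the growth estimate,

$$|g_j(-i)-x_jv_j(-i)|\le\frac{2k}W\Big(\frac{4k^2}\theta\Big)^k=\frac1{4k^2C}.$$

Since $|\omega_j(-i)|\ge1$, (7.2.4) yields $|\mu_i-(Zx)_i|\le\frac14$. The integers $(Zx)_i$ and $d_i$ thus differ by less than 1, and $x$ solves (7.2.1).

*Separating the nodes.* Take $\epsilon=1/(k^7W)$, so that $\log(1/\epsilon)=O(k\log k)$. Since $\Phi_0+\kappa/2\le4k^6W$ and $k$ is large,

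$$(1+\epsilon)^3(\Phi_0+\kappa/2)\le\Phi_0+\kappa. \tag{7.2.6}$$

Move the second occurrence of each cluster node to the right by $\zeta\in(0,1)$, keeping its weight and prescribed value. Call the resulting objective $\tilde\Phi$. The coefficients of $P$ are linear forms in the $\xi_{jl}$, with rational coefficients of length polynomial in $k$. Each weighted residual therefore changes by at most $2^{k^{O(1)}}\zeta\max|\xi_{jl}|$. Also $\max|\xi_{jl}|^p\le\Phi(P)$. By (2.1), a suitable $\zeta=2^{-k^{O(1)}}$ makes the nodes distinct and gives

$$(1+\epsilon)^{-1}\Phi(P)\le\tilde\Phi(P)\le(1+\epsilon)\Phi(P)\qquad\text{for all }P.$$

Thus $\tilde\Phi$ is an instance of (MW), constructed in time polynomial in $k$.

Let $P$ minimize $\tilde\Phi$ to within a factor $1+\epsilon$. If the formula is satisfiable, (7.2.5) and (7.2.6) give $\Phi(P)\le\Phi_0+\kappa$. Rounding the numbers $\xi_{j0}$ then produces a solution of (7.2.1). Checking the rounded vector therefore decides satisfiability, which proves (i). An algorithm as in (ii) would decide it in time $\exp(k^{2-\gamma}(\log k)^{O(1)})=2^{o(\sigma)}$, where we may assume $\gamma<1$. Q.E.D.

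*Remark* 7.3. The Haar condition asks only that all $\Delta(I)$ be nonzero. It does not suffice for Theorem 6.3 unless NP has quasi-polynomial algorithms. To see this, take a graph with $n$ vertices, all of degree between 1 and 3, and consider

$$\lceil3/\kappa\rceil\sum_v\big(|x_v|^p+|1-x_v|^p\big)+\sum_{uv\text{ an edge}}|1-x_u-x_v|^p.$$

This is an instance of (P), with repeated rows. By Lemma 7.1, rounding each $x_v$ to the nearer of 0 and 1 does not increase the objective. At a binary point its value is $\lceil3/\kappa\rceil n$ plus the number of uncut edges.

A solution within a factor $1+\epsilon$ thus gives a cut within $O(\epsilon n)$ of the maximum, which is at least $n/4$. Maximum cut in graphs of degree at most 3 is NP-hard to approximate within some constant factor [1]. Hence so is (P).

Finally, add to $A$ a multiple $\zeta V$ of the Vandermonde matrix $V=(i^{j-1})$. Each $\Delta(I)$ becomes a nonzero polynomial in $\zeta$ with integer coefficients of polynomial length. A suitable $\zeta=2^{-n^{O(1)}}$ therefore enforces the Haar condition. It changes the objective by a negligible factor, since the objective is at least $\max_v|x_v|^p$.

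*Remark* 7.4. Theorem 7.2 concerns small $\epsilon$. We have not determined whether, for each fixed $\epsilon$, the time in Theorem 6.3 can be made polynomial. The constants in Algorithm 6.1 are large, and we make no claim about its speed in practice.
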